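\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{e}}
\newcommand{\qedp}{\hfill{\tiny$\blacksquare$}}

\title{A Short Proof of the De Persis--Tesi Theorem\\
on Linear Control under Denial-of-Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the stability of linear sampled-data systems under Denial-of-Service (DoS). De Persis and Tesi proved that a stabilizing state feedback remains exponentially stabilizing if the relative sampling error is kept small enough outside the attacks, and the attacks occupy a small enough fraction of time. We give a short, self-contained proof, which evaluates the variation-of-constants formula at a point where a weighted norm of the state is largest. It recovers the original threshold, overshoot and decay rate, also allows a lower threshold, and applies to any measurable set of attack times that obeys the same duration bound.
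\end{abstract}

\section{Introduction}

When a feedback loop is closed over a network, the actuator works with a sample of the state rather than with the state itself. Event-triggered control, in the form proposed by \citet{Tabuada}, refreshes this sample before its error exceeds a fixed fraction of the norm of the state. A \emph{Denial-of-Service} (DoS) attack blocks the refresh. While it lasts, an old input stays in force and the error is out of the designer's control.

For linear systems, \citet[Theorem~1]{DPT13} showed that exponential stability survives if the error fraction and the average fraction of time under attack are both small enough. Their conditions, overshoot and decay rate are explicit. The proof estimates the open-loop motion over each attack and computes the contribution of that attack to a convolution integral. It then treats these contributions as impulses and applies a Gronwall inequality with jumps, with a separate case for an attack at time zero.

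The shortest earlier argument that we know of is the Lyapunov analysis in Appendix~A of the same paper. It bounds the derivative of a quadratic form in three cases, integrates over each interval with or without DoS, and concatenates the estimates. Lyapunov functions also underlie the extensions to nonlinear systems \citep{DPT14}, to disturbances \citep{DPT15} and to predictor-based controllers \citep{FT}. The quadratic analysis, however, proves a different quantitative statement, whose constants cannot in general match those of the main theorem.

This paper proves the main theorem, constants included, by a single estimate. We divide the norm of the state by the bound we wish to prove, and look at a time where the quotient is largest. The point is that this bound does not decrease during an attack, so it continues to control the held sample however old the sample becomes. No open-loop estimate, Gronwall inequality, Lyapunov function or induction over the attacks is needed.

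The tools are classical. Weighted maximum norms go back to \citet{Bielecki}; see the survey by \citet{Corduneanu}. Bounding a delayed term by a maximum over the past is the idea behind the inequality of \citet{Halanay}, and \citet{LLC} give a version of it, for bounded delays, that involves the measure of the set of unfavorable times. Two further ingredients come from \citet{DPT13}: our weight has the form of the bound that they reach at the end of their proof, and the factor $1+\sigma$ in Lemma~\ref{lem:hold} arises from the same triangle inequality as in their Lemma~1. Our contribution is the way these are combined. The proof invokes none of the results just cited.

Section~\ref{sec:problem} recalls the model. Section~\ref{sec:main} introduces the weight and states the main result, and Section~\ref{sec:rate} treats finite sampling rates. Appendix~\ref{app:lyap} compares the constants with those of the Lyapunov approach. The proofs of the results are collected in Appendix~\ref{app:proofs}.

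\section{Framework and problem overview}\label{sec:problem}

We work in the setting of \citet{DPT13}. The process and its input are
\begin{equation}\label{system}
\dot x(t)=Ax(t)+Bu(t),\qquad u(t)=K\hat x(t),\qquad t\ge 0,
\end{equation}
with $x\in\mathbb R^{n_x}$ and $u\in\mathbb R^{n_u}$. The matrix $\Phi:=A+BK$ is Hurwitz, and we fix $\mu\ge1$ and $\lambda>0$ such that
\begin{equation}\label{nominal}
\|\E^{\Phi t}\|\le\mu\,\E^{-\lambda t},\qquad t\ge0 .
\end{equation}
Vectors carry the Euclidean norm and matrices the induced norm.

Transmissions are attempted at times $t_k$. They fail when $t_k$ belongs to the DoS set $H\subseteq\mathbb R_{\ge0}$. The \emph{held sample} is $\hat x(t):=x(t_k)$, where $t_k$ is the most recent successful transmission, and $\hat x(t):=0$ if there has been none. As in the original model, it is understood that $x$ and $\hat x$ are well defined for all $t\ge0$. It will not matter whether $\hat x$ takes its old or its new value at an update instant.

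In \citet{DPT13}, $H$ is a union of disjoint intervals
\begin{equation}\label{intervals}
H_n=[h_n,h_n+\tau_n[\,,\qquad \tau_*:=\inf_n\tau_n>0 .
\end{equation}
Until Section~\ref{sec:rate}, we only require $H$ to be measurable. We write $\mathbf 1_H$ for its indicator function, $\Xi(t):=H\cap[0,t]$, and $|\cdot|$ for Lebesgue measure.

\subsection{Problem overview}

The stability notion and the restriction on the attacker are the following.

\begin{definition}
System \eqref{system} is \emph{globally exponentially stable} (GES), with constants $\alpha,\beta>0$, if every trajectory satisfies $\|x(t)\|\le\alpha\,\E^{-\beta t}\|x(0)\|$ for all $t\ge0$.
\end{definition}

\begin{assumption}\label{ass:dos}
For some $\kappa\ge0$ and $\tau>0$, we have $|\Xi(t)|\le\kappa+t/\tau$ for all $t\ge0$.
\end{assumption}

The problem is to determine how large $\tau$ should be for GES to hold, and with which constants.

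\section{Main results}\label{sec:main}

Let $e:=\hat x-x$ be the sampling error, so that $\dot x=\Phi x+BKe$. For a given $\sigma>0$, the transmissions are assumed to enforce the update rule
\begin{equation}\label{rule}
\|e(t)\|\le\sigma\|x(t)\|\qquad\text{for almost all } t\notin H .
\end{equation}
This is the rule of \citet{DPT13}. We ask for it only almost everywhere, which makes conventions about the endpoints of attacks irrelevant.

\subsection{Stability analysis}

Set
\begin{equation}\label{ab}
b:=\mu\|BK\|,\qquad a:=\lambda-\sigma b .
\end{equation}
By variation of constants and \eqref{nominal},
\begin{equation}\label{voc}
\E^{\lambda t}\|x(t)\|\le\mu\|x(0)\|+\int_0^t b\,\E^{\lambda s}\|e(s)\|\,ds .
\end{equation}
We measure the state against the weight
\begin{equation}\label{weight}
w(t):=\E^{-at+c|\Xi(t)|},\qquad\text{where } c\ge\max\{a,2b\}.
\end{equation}
Each of the two constraints on $c$ is used once. The constraint $c\ge a$ prevents $w$ from decreasing during DoS. As a result, a bound on the state passes to the held sample.

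\begin{lemma}\label{lem:hold}
Consider \eqref{system} under the update rule \eqref{rule}. If $\|x\|\le Mw$ on $[0,T]$ for a constant $M$, then $\|\hat x\|\le(1+\sigma)Mw$ on $[0,T]$.
\end{lemma}

Thus an attack raises the bound on $\|e\|$ from $\sigma Mw$ to $(\sigma+2)Mw$. The constraint $c\ge2b$ lets the growth of $w$ absorb this increase in \eqref{voc}, which leads to the main result.

\begin{theorem}\label{thm:main}
Consider \eqref{system} with \eqref{nominal}, a measurable DoS set $H$, and the update rule \eqref{rule}. Let $a,b$ be as in \eqref{ab}, assume $a>0$, and let $c\ge\max\{a,2b\}$. Then
\begin{equation}\label{bound}
\|x(t)\|\le\mu\,\E^{-at+c|\Xi(t)|}\,\|x(0)\|,\qquad t\ge0 .
\end{equation}
In particular, if Assumption~\ref{ass:dos} holds with $\tau>c/a$, the system is GES with $\alpha=\mu\,\E^{c\kappa}$ and $\beta=a-c/\tau$.
\end{theorem}

The original theorem corresponds to one value of $c$. To state it, take $\theta\ge1$ and $\rho>0$ such that $\|\E^{At}\|\le\theta\,\E^{\rho t}$ for $t\ge0$, and let\footnote{This is equation (21) of \citet{DPT13} with its auxiliary constants written out. That equation can also be read with $\rho$ in place of $\zeta$ in the last denominator. Our proof covers both readings, since it only uses that the last term is nonnegative.}
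\begin{equation}\label{rhostar}
\rho_*:=\inf\left\{\zeta\ge\rho\;:\;\lambda+\zeta\ge b\left(1+\sigma+\theta+\frac{\theta(1+\sigma)\|BK\|}{\zeta}\right)\right\}.
\end{equation}

\begin{corollary}[{\citealp[Theorem~1]{DPT13}}]\label{cor:dpt}
Consider \eqref{system} with \eqref{nominal} and the update rule \eqref{rule}, where $\lambda-\sigma\mu\|BK\|>0$. If Assumption~\ref{ass:dos} holds with
\[
\tau>\frac{\lambda+\rho_*}{\lambda-\sigma\mu\|BK\|},
\]
the system is GES with $\alpha=\mu\,\E^{\kappa(\lambda+\rho_*)}$ and $\beta=\lambda-\sigma\mu\|BK\|-(\lambda+\rho_*)/\tau$.
\end{corollary}

\begin{remark}
The smallest admissible $c$ gives the condition
\[
\tau>\max\left\{1,\ \frac{2\mu\|BK\|}{\lambda-\sigma\mu\|BK\|}\right\},
\]
in which $\theta$ and $\rho$ do not appear. This threshold is strictly below that of Corollary~\ref{cor:dpt} whenever $BK\ne0$, because $\lambda+\rho_*\ge\max\{\lambda,(2+\sigma)b\}$. We do not claim that it is optimal.
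\end{remark}

\begin{remark}\label{rem:set}
The proofs use $H$ only through \eqref{rule} and \eqref{weight}. They never use that transmissions fail on $H$. Theorem~\ref{thm:main} therefore holds with $H$ replaced by any measurable set outside which the error bound is enforced, even if some updates succeed inside that set.
\end{remark}

\section{Stability under finite sampling rate}\label{sec:rate}

A digital transmitter cannot retry continuously, so the error bound may be restored only some time after an attack ends. Suppose that the attacks are as in \eqref{intervals} and that this delay is at most $\Delta_*$. The error bound is then available outside
\[
\bar H:=\bigcup_n\,[h_n,\,h_n+\tau_n+\Delta_*[\,.
\]
These intervals may overlap and may contain successful updates. By Remark~\ref{rem:set}, neither fact calls for a new stability analysis.

\begin{theorem}\label{thm:rate}
Consider \eqref{system} with \eqref{nominal} and disjoint DoS intervals as in \eqref{intervals}. Let \eqref{rule} hold with $\bar H$ in place of $H$, let $a>0$ and $c$ be as in Theorem~\ref{thm:main}, and put $q:=1+\Delta_*/\tau_*$. If $H$ satisfies Assumption~\ref{ass:dos} with $\tau>qc/a$, the system is GES with $\alpha=\mu\,\E^{qc\kappa}$ and $\beta=a-qc/\tau$.
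\end{theorem}

The choice $c=\lambda+\rho_*$ gives Theorem~2 of \citet{DPT13}. Section~4.2 of that paper discusses transmission logics for this setting.

\section{Conclusions}

The theorem of De Persis and Tesi follows from the variation-of-constants formula and one observation: a weight that does not decrease during attacks controls the held sample as soon as it controls the state. Under the update rule \eqref{rule}, the attacks enter the estimate only through their total duration. Their minimum length is used only to count the recovery delays caused by a finite sampling rate. The argument relies on linearity through \eqref{voc}, and we make no claim about nonlinear processes.

\appendix

\section{Comparison with the Lyapunov-based approach}\label{app:lyap}

This appendix is not needed for the proofs. It shows that the Lyapunov result of \citet[Theorem~3]{DPT13} does not contain Corollary~\ref{cor:dpt}, whichever function $V(x)=x^\top Px$ is chosen.

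For $\kappa=0$, that result gives $\alpha^2=\lambda_{\max}(P)/\lambda_{\min}(P)$ and a rate $\beta$ with $2\beta\le\lambda_{\min}(Q)/\lambda_{\max}(P)$, where $Q=-\Phi^\top P-P\Phi$. In particular, $\Phi^\top P+P\Phi\preceq-2\beta P$. Take $A=0$, $B=I$ and
\[
K=\Phi=\begin{pmatrix}-1&1\\0&-2\end{pmatrix},
\qquad\text{so that}\qquad
\E^{t}\,\E^{\Phi t}=\begin{pmatrix}1&1-\E^{-t}\\0&\E^{-t}\end{pmatrix}.
\]
The last matrix has Frobenius norm at most $\sqrt2$, so \eqref{nominal} holds with $\lambda=1$ and $\mu=\sqrt2$. For $\kappa=0$, Corollary~\ref{cor:dpt} gives $\alpha=\sqrt2$, with $\beta\to1$ as $\sigma\to0$ and $\tau\to\infty$.

Suppose that the Lyapunov constants could always match these. After scaling $P$ and passing to a convergent subsequence, we would obtain a matrix $P=(p_{ij})$ with
\[
I\preceq P\preceq 2I,\qquad
\Phi^\top P+P\Phi+2P=
\begin{pmatrix}0&p_{11}-p_{12}\\ p_{11}-p_{12}&2(p_{12}-p_{22})\end{pmatrix}\preceq0 .
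\]
The second condition forces $p_{12}=p_{11}$. The first gives $p_{11}\ge1$ and $|p_{12}|\le1/2$, a contradiction.

\section{Proofs}\label{app:proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:hold}.}
Let $s\in[0,T]$. If no sample has been received, then $\hat x(s)=0$. Otherwise $\hat x(s)=x(t_k)$, and this value is held on $]t_k,s]$. Let $r$ be the last time in $[t_k,s]$ at which
\[
\|x(t_k)\|\le(1+\sigma)\|x(r)\| .
\]
It exists because $t_k$ is such a time and $x$ is continuous. On the possibly empty interval $]r,s]$ we have $\|e\|\ge\|x(t_k)\|-\|x\|>\sigma\|x\|$. By \eqref{rule}, almost all of this interval lies in $H$, so $w(s)=\E^{(c-a)(s-r)}w(r)\ge w(r)$. Hence
$\|\hat x(s)\|\le(1+\sigma)Mw(r)\le(1+\sigma)Mw(s)$. \qedp

\bigskip

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Fix $T\ge0$. Let $M$ be the maximum of the continuous function $\|x\|/w$ on $[0,T]$, and let it be attained at $t$. Almost everywhere on $[0,T]$, we have $\|e\|\le\sigma Mw$ outside $H$ by \eqref{rule}, and $\|e\|\le\|\hat x\|+\|x\|\le(\sigma+2)Mw$ on $H$ by Lemma~\ref{lem:hold}. Since $2b\le c$ and $\E^{\lambda s}w(s)=\exp\int_0^s(\sigma b+c\,\mathbf 1_H)$, it follows that
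\[
b\,\E^{\lambda s}\|e(s)\|\le M\bigl(\sigma b+c\,\mathbf 1_H(s)\bigr)\E^{\lambda s}w(s)
=M\frac{d}{ds}\bigl(\E^{\lambda s}w(s)\bigr)
\]
for almost all $s\in[0,T]$. The function being differentiated is Lipschitz on $[0,T]$, so \eqref{voc} gives
\[
M\E^{\lambda t}w(t)=\E^{\lambda t}\|x(t)\|\le\mu\|x(0)\|+M\bigl(\E^{\lambda t}w(t)-1\bigr).
\]
That is, $M\le\mu\|x(0)\|$. As $T$ is arbitrary, \eqref{bound} follows. Inserting $|\Xi(t)|\le\kappa+t/\tau$ in \eqref{bound} gives $\alpha$ and $\beta$. \qedp

\bigskip

\noindent\textbf{Proof of Corollary~\ref{cor:dpt}.}
The set in \eqref{rhostar} contains all large $\zeta$. Each of its elements satisfies $\lambda+\zeta\ge\lambda\ge a$ and, since $\theta\ge1$, also $\lambda+\zeta\ge(2+\sigma)b\ge2b$. Thus Theorem~\ref{thm:main} applies with $c=\lambda+\rho_*$. \qedp

\bigskip

\noindent\textbf{Proof of Theorem~\ref{thm:rate}.}
The set $\bar H\cap[0,t]$ is covered by $\Xi(t)$ together with one interval of length $\Delta_*$ for each attack completed by time $t$. There are at most $|\Xi(t)|/\tau_*$ such attacks. Hence $|\bar H\cap[0,t]|\le q|\Xi(t)|\le q\kappa+qt/\tau$. By Remark~\ref{rem:set}, Theorem~\ref{thm:main} applies with $(\bar H,q\kappa,\tau/q)$ in place of $(H,\kappa,\tau)$. \qedp

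\end{document}
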